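\documentclass[journal,twoside,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\Pinf}{P^{\mathrm{inf}}}
\newcommand{\Pword}{P^{\mathrm{word}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{The Order of the Least Information--bit Error Rate\\
above the Critical Rate of a Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least information--bit error rate of a block code, over all encoders and decoders, is determined up to a constant factor. The result holds for every symmetric discrete memoryless channel of positive dispersion, for large length $n$, and uniformly over all rates between any fixed rate above the critical rate and the capacity. If $P$ is the least word error probability for the same length and rate, then the least information--bit error rate has order $\delta_n\log(1+P/\delta_n)$, where $\delta_n=n^{-1/2}(\log n)^{-3/2}$. Hence the two optima have the same order exactly when $P=O(\delta_n)$. MDS codes are then studied on erasure channels, for large length and a fixed rate below capacity. No encoder leaves fewer information symbols undetermined than a systematic MDS code by more than a constant factor, which is independent of the alphabet. Nevertheless, over suitable large alphabets, a binary linear encoder has a smaller information--bit error rate by a constant factor.
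\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} user of a block code is affected by the information symbols that come out wrong, and a wrongly decoded word may contain many of them or very few. For this reason, codes are often compared by their information--bit error rate (iBER). This quantity has been computed or estimated for particular codes and decoders, see for instance \cite{Desset,Khamy,Fossorier}. In \cite{LNG}, it is studied for a systematic maximum-distance-separable (MDS) code under bounded distance decoding. That paper also singles out the false positives, that is, the decoding failures that do no harm to the information. This suggests a question of design. Can the code and its encoder be chosen so that a failure usually does little harm, and how small can the iBER be made in this way?

Let us fix the scheme. A message $S$ is uniformly distributed over the $k$-tuples of an alphabet of size $r\geq2$. An arbitrary map encodes it as an $n$-tuple $X$, which is sent through a discrete memoryless channel $W$. An arbitrary decoder turns the output into a $k$-tuple $\hat S$. With $d$ denoting the Hamming distance, we put
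\[
\Pword_{n,k}=\min\Pr(\hat S\neq S),\qquad
\Pinf_{n,k}=\min\frac{\Ex\, d(S,\hat S)}{k},
\]
where each minimum runs over all encoders and decoders. Thus $\Pinf_{n,k}$ is the least iBER if $r=2$, and the least information--symbol error rate in general. Clearly,
\begin{equation}\label{eq:trivial}
\Pword_{n,k}/k\leq\Pinf_{n,k}\leq\Pword_{n,k}.
\end{equation}

For a symmetric channel and a fixed rate between the critical rate and the capacity, the order of $\Pword_{n,k}$ is known from the work of Elias \cite{Elias}, Dobrushin \cite{Dobrushin}, and Altu\u{g} and Wagner \cite{AW}. For $\Pinf_{n,k}$, as far as we know, the factor $k$ in \eqref{eq:trivial} has remained. The estimates of \cite{Fossorier} suggest a constant ratio, but they concern randomly generated linear codes. The list decoding converses for lossy transmission, see \cite{KV}, apply to every code. At a fixed rate, however, they lose a power of $n$ as soon as one wrong symbol is tolerated, so they do not improve the order of the lower bound. Closest to our purpose are \cite{KOP} and \cite{RP}. In \cite{KOP}, an excess iBER of order at least $n^{-1/2}$ is proven on the binary symmetric channel, for fixed rates between the capacity and one bit per use. In \cite{RP}, the iBERs of one code on two erasure channels are compared, with the strongest bounds for systematic linear codes. Neither deals with error rates that are exponentially small.

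In this paper, we remove the factor $k$. For a symmetric channel of positive dispersion, and for rates between any fixed rate above the critical rate and the capacity, we prove that
\begin{equation}\label{eq:main}
\Pinf_{n,k}\asymp\delta_n\log\Bigl(1+\frac{\Pword_{n,k}}{\delta_n}\Bigr),
\qquad \delta_n=\frac{1}{\sqrt n\,(\log n)^{3/2}}.
\end{equation}
Within this range of rates, there are two cases:
\begin{enumerate}
\item If $\Pword_{n,k}=O(\delta_n)$, then $\Pinf_{n,k}$ and $\Pword_{n,k}$ have the same order. This includes every fixed rate below capacity in the range. No choice of encoder, linear or not, gains more than a constant factor.
\item If $\Pword_{n,k}/\delta_n\to\infty$, then $\Pinf_{n,k}/\Pword_{n,k}\to0$. At capacity, $\Pinf_{n,k}$ has order $(n\log n)^{-1/2}$.
\end{enumerate}

The reason behind the first case is the following. A message has few close neighbours, so the noise can often confuse it with them only if their codewords are close too. But a confusion between close codewords survives when some of the noise is removed, and it then occurs for much more likely noise patterns. Hence failures that do little harm cannot be rare enough to help. The comparison of two noise levels for a single code is the point of view of \cite{KOP,RP}. We carry it out by differentiating an entropy with respect to the fraction of revealed symbols, as in the area theorem \cite{AKB}.

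Since the alphabet of an MDS code grows with its length, these codes need a separate study. They minimize the word error probability of an erasure channel \cite{Fashandi}, and \cite{LNG} proposes to judge them by their information errors instead. At a fixed rate below the capacity of an erasure channel, and for large length, we obtain two results:
\begin{enumerate}
\item Systematic MDS codes minimize the expected number of undetermined information symbols up to a constant factor, which does not depend on the alphabet.
\item They do not minimize the iBER. Over suitable large alphabets, a binary linear encoder improves on them by a constant factor.
\end{enumerate}
We do not determine the best constants, and \eqref{eq:main} is not claimed for asymmetric channels or for rates up to the critical rate.

In Sections \ref{s2} and \ref{s3}, $W$ has finite alphabets $\mathcal X$ and $\mathcal Y$, every output can occur, and $W$ is symmetric in the sense of \cite{Gallager}. That is, the outputs split into classes, and in the submatrix of each class the rows are permutations of one another, and so are the columns. Its capacity is denoted by $C$. Its dispersion, the variance of the information density under a uniform input, is assumed to be positive. The channel is called \emph{singular} if, in each column, the non-zero entries are equal, as for an erasure channel. Inputs with the same row are interchangeable, so we may suppose that an encoder uses only one of them.

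Logarithms and entropies are natural, and $n$ is assumed to be large. We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. The letter $c$ denotes a positive constant that may change from line to line. In Sections \ref{s2} and \ref{s3}, constants depend only on $W$, $r$ and the fixed rate $R_0$ introduced below.

The sections are arranged as follows. In Section \ref{s2}, we count the messages that fit in the output space when the noise is confined to a shell. In Section \ref{s3}, we measure the harm done by the decoding failures and prove \eqref{eq:main}. Section \ref{s4} is devoted to MDS codes. The standard inequalities that we use, and one routine proof, are collected in the appendices.

\section{Counting messages}\label{s2}

The estimates of this section are variants of known ones, see \cite{AW,Nakiboglu,Scarlett}. We prove them because we need them uniformly as the rate approaches capacity. For $0\leq\rho\leq1$, let $\alpha=1/(1+\rho)$ and
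\begin{gather*}
\mu(y)=\frac1{|\mathcal X|}\sum_xW(y|x)^\alpha,\qquad
E_0(\rho)=-\log\sum_y\mu(y)^{1+\rho},\qquad
Q(y)=e^{E_0(\rho)}\mu(y)^{1+\rho},\\
j(x,y)=\log\frac{W(y|x)^\alpha}{\mu(y)},\qquad V(y|x)=Q(y)e^{j(x,y)}.
\end{gather*}
Here $j=-\infty$ and $V=0$ whenever $W=0$. We put $R(\rho)=E_0'(\rho)$ and $E(\rho)=E_0(\rho)-\rho R(\rho)$. Then $R(0)=C$, the critical rate is $R(1)$, and $E(\rho)$ is the sphere-packing exponent at rate $R(\rho)$. Direct substitution gives
\begin{equation}\label{eq:WV}
W(y|x)=V(y|x)\,e^{\rho(j(x,y)-R(\rho))-E(\rho)}.
\end{equation}

\begin{lem}\label{tilt}
The matrix $V$ is a channel, and $Q$ is its output law for a uniform input. The law of $j(x,Y)$, for $Y\sim V(\cdot|x)$, does not depend on $x$, and its mean is $R(\rho)$. Uniformly in $\rho$, its values are bounded, its variance is $\asymp1$, and $-R'(\rho)\asymp1$.
\end{lem}

\begin{IEEEproof}
The functions $\mu$ and $Q$ are constant on each class. Hence all rows of $V$ have the same sum and induce the same law of $j$. The average of the rows is $Q$, so that sum is $1$. Differentiating $E_0$ twice, with a uniform input to $V$, we get
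\[
R(\rho)=\Ex j,\qquad -R'(\rho)=\Var\Ex[j\mid Y]+\alpha\,\Ex\Var(j\mid Y).
\]
Thus $-R'(\rho)\asymp\Var j$. If $\Var j=0$ for some $\rho$, then the channel is singular, and $e^{j(x,y)}$ is $|\mathcal X|$ divided by the number of non-zero entries in column $y$. This does not depend on $\rho$, so the dispersion would vanish. The uniform bounds follow by continuity.
\end{IEEEproof}

We fix $R_0$ with $R(1)<R_0<C$, and $\rho_0<1$ such that $R(\rho_0)<R_0$. Let $\ell_n=0$ if $W$ is singular and $\ell_n=\frac12\log n$ otherwise, and let
\[
L(\rho)=nR(\rho)+\ell_n,\qquad \Pi(\rho)=\frac{e^{-nE(\rho)}}{\rho\sqrt n}.
\]
Since $E(0)=0$ and $E'(\rho)=-\rho R'(\rho)\asymp\rho$, for $n^{-1/2}\leq\rho\leq1$ we have
\begin{equation}\label{eq:slopes}
-L'(\rho)\asymp n,\qquad -(\log\Pi)'(\rho)\asymp n\rho,\qquad
\log\frac1{\Pi(\rho)}\asymp n\rho^2.
\end{equation}

\begin{prop}\label{random}
Let $n^{-1/2}\leq\rho\leq\rho_0$ and $1\leq M\leq e^{L(\rho)}$. There is a code of length $n$ with $M$ words whose error probability is $\lesssim\Pi(\rho)$ for every message.
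\end{prop}

The proof of Proposition \ref{random} is in Appendix \ref{pf:random}.

For $n$-tuples $x$ and $y$, let $D(x,y)=\sum_ij(x_i,y_i)-nR(\rho)$. Let $B\geq3$ be the constant of Lemma \ref{BE}, and suppose that $B/\sqrt n\leq\rho\leq1$. The \emph{shell} of $x$ is the set
\[
\Sigma(x)=\{y:\ |D(x,y)|\leq B/\rho\}.
\]
Its probability $p_0=V^n(\Sigma(x)|x)$ does not depend on $x$ and, by Lemma \ref{BE},
\begin{equation}\label{eq:p0}
p_0\geq\frac1{\rho\sqrt n}.
\end{equation}
The \emph{shell channel} $T(\cdot|x)$ is $V^n(\cdot|x)$ conditioned on $\Sigma(x)$.

\begin{lem}\label{shell}
There is a probability law $Q^*$ on $\mathcal Y^n$ such that, for all $x$, $x'$ and $y$,
\begin{align}
T(y|x)&\leq e^{L(\rho)+B/\rho}\,Q^*(y),\label{eq:shell1}\\
T(y|x)&\leq e^B\,W^n(y|x)/\Pi(\rho),\label{eq:shell2}\\
T(\Sigma(x')|x)&\leq\sqrt n\,e^{B/\rho}\,e^{-c\,d(x,x')}.\label{eq:shell3}
\end{align}
In \eqref{eq:shell3}, different letters of $x$ and $x'$ are assumed to have different rows.
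\end{lem}

\begin{IEEEproof}
On $\Sigma(x)$, we have $V^n(y|x)\leq e^{nR(\rho)+B/\rho}Q^n(y)$. If $W$ is not singular, \eqref{eq:shell1} follows with $Q^*=Q^n$, since $1/p_0\leq\sqrt n$. If $W$ is singular, the finite values of $D(x,y)$ depend only on $y$. Then $|D|\leq B/\rho$ defines a set of outputs of $Q^n$-probability $p_0$, and we take for $Q^*$ the law $Q^n$ conditioned on this set. Inequality \eqref{eq:shell2} follows from \eqref{eq:WV} and \eqref{eq:p0}.

On $\Sigma(x)\cap\Sigma(x')$, we have $V^n(y|x)\leq e^{2B/\rho}V^n(y|x')$. Therefore
\[
T(\Sigma(x')|x)\leq\sqrt n\,e^{B/\rho}\prod_i\sum_{y\in\mathcal Y}\sqrt{V(y|x_i)V(y|x_i')}.
\]
Different rows of $W$ give different rows of $V$. Hence each factor with $x_i\neq x_i'$ is at most $e^{-c}$, uniformly in $\rho$, and the other factors equal $1$.
\end{IEEEproof}

\begin{cor}\label{packing}
If $B/\sqrt n\leq\rho\leq1$ and $k\log r\geq L(\rho)+B/\rho+1$, then $\Pword_{n,k}\gtrsim\Pi(\rho)$.
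\end{cor}

\begin{IEEEproof}
By \eqref{eq:shell1}, any decoder succeeds on $T$ with probability at most $r^{-k}e^{L(\rho)+B/\rho}\leq1/e$. Now apply \eqref{eq:shell2} to the event of failure.
\end{IEEEproof}

\section{The harm done by a decoding failure}\label{s3}

Our aim is to obtain a bound like Corollary \ref{packing} for information errors. Let $B/\sqrt n\leq\rho\leq1$ and $k\log r\leq nC$. We fix an encoder and a decoder whose information error rate $\delta$ on $W$ satisfies $\delta\leq\Pi(\rho)$.

Let $Z$ be the output of the shell channel for the codeword $X$. For $0\leq s\leq1$, let $I$ be a random set, independent of $(S,Z)$, that contains each position independently with probability $s$. The symbols of $X$ in these positions are revealed, so the receiver observes $O_s=(Z,I,X_I)$. We put
\[
H(s)=H(S\mid O_s),
\]
and we denote by $b(s)$ the least information error rate attainable from $O_s$. Both functions are non-increasing. By \eqref{eq:shell1}, the mutual information between $S$ and $Z$ is at most $L(\rho)+B/\rho$, so
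\begin{equation}\label{eq:H0}
H(0)\geq k\log r-L(\rho)-B/\rho.
\end{equation}
We shall bound $H(0)$ from above by means of two lemmata. The first one says that revealing symbols teaches little when the information errors are few.

\begin{lem}\label{slope}
For $0\leq s\leq1/2$, we have $-H'(s)\lesssim n\bigl(b(s)^{1/4}+n^{-1/4}\bigr)$.
\end{lem}

\begin{IEEEproof}
Given $O_s$, let $S'$ be an independent copy of $S$, and let $X'$ be its codeword. Both messages are at mean distance $kb(s)$ from the best estimate, so $\Ex\,d(S,S')\leq2kb(s)$. By Lemma \ref{Fano}, applied to each symbol, and by concavity,
\begin{equation}\label{eq:few}
H(S'\mid S)\lesssim n\sqrt{b(s)}.
\end{equation}

On the other hand, $Z$ always belongs to $\Sigma(X')$. Thus the law of $Z$ given $(S,S')$ is supported on $\Sigma(X')$, and its divergence from $T(\cdot|X)$ is at least $-\log T(\Sigma(X')|X)$. The mean of this divergence is the mutual information between $S'$ and $Z$ given $S$, which is at most $H(S'\mid S)$. By \eqref{eq:shell3},
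\[
H(S'\mid S)\geq c\,\Ex\,d(X,X')-B/\rho-\tfrac12\log n.
\]
Since $B/\rho\leq\sqrt n$, it follows from \eqref{eq:few} that
\[
\frac{\Ex\,d(X,X')}n\lesssim\sqrt{b(s)}+n^{-1/2}.
\]
Now $H(X_i\mid O_s)\leq H(X_i\mid X_i')$, so a second use of Lemma \ref{Fano} gives
\[
\sum_iH(X_i\mid O_s)\lesssim n\bigl(b(s)^{1/4}+n^{-1/4}\bigr).
\]

Finally, $H(s)$ is a multilinear function of the probabilities with which the positions are revealed, evaluated on the diagonal. As $X_i$ is a function of $S$, differentiation yields
\[
-H'(s)=\sum_iH(X_i\mid Z,I\setminus\{i\},X_{I\setminus\{i\}})
=\frac1{1-s}\sum_iH(X_i\mid O_s).
\]
\end{IEEEproof}

The second lemma uses the revealed symbols to simulate a lighter noise, on which the given decoder must do well. Let $K\geq1$ be a constant such that $|j-R(\rho)|\leq K/2$ wherever $W>0$.

\begin{lem}\label{transfer}
The following estimates hold.
\begin{enumerate}
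\item If $0<t\leq\rho/2$ and $Kt\leq1/4$, then $b(Kt)\lesssim e^{-c\rho nt}$.
\item If $A$ is a constant and $n\rho^2\leq A\log n$, then $b(K\rho)\lesssim\delta+n^{-2}$, with a constant that may depend on $A$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
For $0\leq t\leq\rho$, let
\[
\Lambda(t)=\log\Ex_Ve^{t(j-R(\rho))},\qquad
V_t=V\,e^{t(j-R(\rho))-\Lambda(t)}.
\]
Then $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''\asymp1$, so $\Lambda\geq0$ and $\Lambda'(t)\asymp t$. By \eqref{eq:WV}, we have $V_\rho=W$ and $\Lambda(\rho)=E(\rho)$. Consequently,
\begin{equation}\label{eq:ratio}
V_t^n(y|x)=W^n(y|x)\exp\bigl(n\Lambda(\rho)-n\Lambda(t)-(\rho-t)D(x,y)\bigr).
\end{equation}

Let $0<Kt\leq1/4$. Since $V_t\geq e^{-Kt}V\geq(1-Kt)V$, there is a channel $U$ such that $V_t=(1-Kt)V+KtU$. From $O_{Kt}$, the receiver builds a word $Y$ by keeping $Z_i$ for $i\notin I$ and drawing $Y_i$ from $U(\cdot|X_i)$ for $i\in I$. It then applies the given decoder to $Y$. Let $\lambda(S,Y)\in[0,1]$ be the fraction of wrong information symbols, so that $\Ex_W\lambda=\delta$.

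In order to study this procedure, let $\Pr_0$ be the law of the same experiment when $Z$ is drawn from $V^n(\cdot|X)$. Under $\Pr_0$, the channel from $X$ to $Y$ is $V_t^n$. The actual experiment is $\Pr_0$ conditioned on the event $\mathcal A=\{Z\in\Sigma(X)\}$, which has probability $p_0$ for every message. Hence, for any set $\mathcal G$ of pairs $(x,y)$,
\begin{equation}\label{eq:split}
b(Kt)\leq\frac1{p_0}\Ex_{V_t}[\lambda\mathbf 1_{\mathcal G}]
+\frac1{p_0}{\Pr}_0\bigl(\mathcal A,\ (X,Y)\notin\mathcal G\bigr).
\end{equation}
Under $\Pr_0$ and given $X$, the increment $\xi=D(X,Y)-D(X,Z)$ is a sum of $n$ independent bounded terms. Each has mean $\Lambda'(t)$ and vanishes with probability at least $1-Kt$. By Lemma \ref{Bern},
\begin{equation}\label{eq:xi}
{\Pr}_0\bigl(|\xi-n\Lambda'(t)|\geq w\bigr)\leq2e^{-cw^2/(nt+w)}.
\end{equation}

1) Take $\mathcal G=\{D\geq n\Lambda'(t)/2-B/\rho\}$. By \eqref{eq:p0} and \eqref{eq:ratio}, and since $\rho/2\leq\rho-t\leq\rho$, the first term of \eqref{eq:split} is at most
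\[
\frac{\delta}{\Pi(\rho)}\,e^B\,e^{-\rho n\Lambda'(t)/4}\lesssim e^{-c\rho nt}.
\]
The event in the second term implies $\xi<n\Lambda'(t)/2$, which has probability at most $2e^{-cnt}$ by \eqref{eq:xi}. Let us condition on $X$, $I$, $Z_I$ and $Y_I$, which determine $\xi$. If $|I|\leq n/2$, at least $n/2$ independent terms of $D(X,Z)$ remain. By Lemma \ref{BE}, the conditional probability of $\mathcal A$ is then $\lesssim1/(\rho\sqrt n)\leq p_0$. Moreover, $\Pr_0(|I|>n/2)\leq e^{-n/8}$. So the second term is
\[
\lesssim e^{-cnt}+\sqrt n\,e^{-n/8}\lesssim e^{-c\rho nt}.
\]

2) Here $K\rho\leq1/4$, since $n$ is large. As $t$ runs over $[\rho-n^{-1/2},\rho]$, the value $n\Lambda'(t)$ covers an interval of length $\gtrsim\sqrt n$. Hence there are $N\gtrsim\rho\sqrt n$ values of $t$ in this range for which the sets
\[
\mathcal G_t=\{|D-n\Lambda'(t)|\leq2B/\rho\}
\]
are pairwise disjoint. One of them satisfies $\Ex_W[\lambda\mathbf 1_{\mathcal G_t}]\leq\delta/N$, and we use it in \eqref{eq:split}. On $\mathcal G_t$, the exponent in \eqref{eq:ratio} is at most
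\[
n\bigl(\Lambda(\rho)-\Lambda(t)-(\rho-t)\Lambda'(t)\bigr)+2B\lesssim1.
\]
Thus the first term of \eqref{eq:split} is $\lesssim\delta/(Np_0)\lesssim\delta$. The event in the second term implies $|\xi-n\Lambda'(t)|>B/\rho$. By \eqref{eq:xi}, and since $1/\rho\leq n\rho$, that term is at most
\[
2\sqrt n\,e^{-c/(n\rho^3)}\leq2\sqrt n\,e^{-c\sqrt n/(A\log n)^{3/2}}\lesssim n^{-2}.
\]
We conclude because $b(K\rho)\leq b(Kt)$.
\end{IEEEproof}

These lemmata give a refinement of Fano's converse in which $nC$ is replaced by $L(\rho)$.

\begin{thm}\label{converse}
Let $W$ be symmetric with positive dispersion, let $B/\sqrt n\leq\rho\leq1$, and let $k\log r\leq nC$. If some encoder and decoder have information error rate $\delta\leq\Pi(\rho)$, then
\[
k\log r-L(\rho)\lesssim\frac1\rho+n\delta\log\frac1\delta.
\]
\end{thm}

\begin{IEEEproof}
By \eqref{eq:H0}, it is enough to bound $H(0)$. Let $A$ be a large constant. We distinguish two cases.

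\emph{a) $n\rho^2>A\log n$.} Let $t_1=A\log n/(2n\rho)$. Then $t_1\leq\rho/2$, and $Kt_1\leq1/4$ for large $n$. By Lemma \ref{transfer}, we may fix $A$ so that $b(Kt_1)\lesssim n^{-2}$. Lemma \ref{Fano} then gives $H(Kt_1)\lesssim1$.

\emph{b) $n\rho^2\leq A\log n$.} Let $t_1=\rho$. By the second part of Lemma \ref{transfer} and Lemma \ref{Fano},
\[
H(Kt_1)\lesssim n\delta\log(1/\delta)+1.
\]

In both cases, $nt_1\lesssim(\log n)/\rho$, and $b(Kt)\lesssim e^{-c\rho nt}$ for all $t\leq t_1$. In the second case, the latter follows for $t>\rho/2$ from $b(Kt)\leq b(K\rho/2)$, after halving $c$. By Lemma \ref{slope},
\[
H(0)-H(Kt_1)\lesssim n\int_0^{t_1}\bigl(e^{-c\rho nt}+n^{-1/4}\bigr)\,dt
\lesssim\frac{1+n^{-1/4}\log n}\rho\lesssim\frac1\rho.
\]
\end{IEEEproof}

We can now prove the main result of the paper.

\begin{thm}\label{main}
Let $W$ be a symmetric discrete memoryless channel with positive dispersion, let $r\geq2$, and let $R_0$ lie strictly between the critical rate and the capacity $C$. For all large $n$, and for all $k$ such that $nR_0\leq k\log r\leq nC$,
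\[
\Pinf_{n,k}\asymp\delta_n\log\Bigl(1+\frac{\Pword_{n,k}}{\delta_n}\Bigr),
\qquad\delta_n=n^{-1/2}(\log n)^{-3/2}.
\]
The constants depend only on $W$, $r$ and $R_0$.
\end{thm}

\begin{IEEEproof}
Let $\rho_n$ be defined by $\Pi(\rho_n)=\delta_n$. By \eqref{eq:slopes},
\begin{equation}\label{eq:rhon}
n\rho_n^2\asymp\log n,\qquad n\delta_n\log n\asymp1/\rho_n.
\end{equation}
Also by \eqref{eq:slopes}, the function $\rho^3\Pi(\rho)$ decreases on $[\rho_n,1]$. Hence, on this interval,
\[
n\rho\,\Pi(\rho)\log\frac1{\Pi(\rho)}\asymp n^2\rho^3\Pi(\rho)\leq n^2\rho_n^3\delta_n\asymp1.
\]
So, for $\rho\geq\rho_n$, the right-hand side in Theorem \ref{converse} is $\lesssim1/\rho$. We claim that
\begin{equation}\label{eq:lower}
\Pinf_{n,k}\gtrsim\Pi(\rho)\quad\text{if }\rho_n\leq\rho\leq\rho_0\text{ and }k\log r\geq L(\rho).
\end{equation}
Indeed, let $\rho'=\rho+a/(n\rho)$, where $a$ is a large constant. For large $n$, we have $\rho'\leq\min(1,2\rho)$. By \eqref{eq:slopes}, $k\log r-L(\rho')\geq ca/\rho$. If $a$ is large enough, Theorem \ref{converse} therefore rules out $\Pinf_{n,k}\leq\Pi(\rho')$. Since $\Pi(\rho')\gtrsim\Pi(\rho)$, the claim follows. We again distinguish two cases.

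\emph{a) $k\log r\leq L(\rho_n)$.} There is $\rho\in[\rho_n,\rho_0]$ such that $L(\rho)=k\log r$. By \eqref{eq:trivial}, \eqref{eq:lower} and Proposition \ref{random},
\begin{equation}\label{eq:caseA}
\Pinf_{n,k}\asymp\Pword_{n,k}\asymp\Pi(\rho)\leq\delta_n,
\end{equation}
which proves the theorem in this case.

\emph{b) $k\log r=L(\rho_n)+x/\rho_n$, with $x>0$.} Since $k\log r\leq nC$, we have $x\lesssim n\rho_n^2\asymp\log n$. It suffices to prove that
\begin{equation}\label{eq:caseB}
\Pinf_{n,k}\asymp(1+x)\delta_n,\qquad
\log\bigl(1+\Pword_{n,k}/\delta_n\bigr)\asymp1+x.
\end{equation}

Let $y=\Pinf_{n,k}/\delta_n$. By \eqref{eq:lower}, $y\gtrsim1$. In order to show that $y\gtrsim x$, we may assume that $y\leq x$. Choose $\rho\leq\rho_n$ such that $\Pi(\rho)=\max(1,y)\delta_n$. By \eqref{eq:slopes}, $\Pi(\rho_n/2)\geq n^c\delta_n$, so $\rho\geq\rho_n/2$ and
\[
L(\rho)-L(\rho_n)\lesssim\log(1+y)/\rho_n.
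\]
Theorem \ref{converse} and \eqref{eq:rhon} now give $x\lesssim\log(1+y)+1+y\lesssim y$.

For the opposite inequality, we compress the message before encoding it. Let $M=\lfloor e^{L(\rho_n)}\rfloor$ and $e_0=\lceil3x/(\rho_n\log n)\rceil+6$. As $e_0\leq\sqrt n$, a Hamming ball of radius $e_0$ in the message space has volume
\[
v\geq(k/e_0)^{e_0}\geq n^{e_0/3}\geq n^2e^{x/\rho_n}.
\]
The probability that $M$ random balls fail to cover this space is at most $r^k\exp(-Mv/r^k)\leq r^ke^{-n^2/2}<1$. We choose such a covering and send the index of a ball containing $S$, using Proposition \ref{random}. This gives
\[
\Pinf_{n,k}\lesssim e_0/k+\delta_n\lesssim(1+x)\delta_n.
\]

It remains to estimate $\Pword_{n,k}$, which is $\gtrsim\delta_n$ by \eqref{eq:trivial}. Let $\rho=\rho_n-a'x/(n\rho_n)$, where $a'>0$ is a constant so small that $\rho\geq\rho_n/2$ and $L(\rho)\leq L(\rho_n)+x/(2\rho_n)$. If $x\geq4B+2$, Corollary \ref{packing} applies and gives $\Pword_{n,k}\gtrsim\Pi(\rho)\geq\delta_ne^{cx}$. Conversely, if $k\log r=L(\rho)$ for some $\rho\geq\rho_n/2$, then Proposition \ref{random} and \eqref{eq:slopes} give $\Pword_{n,k}\lesssim\delta_ne^{O(x)}$. Otherwise $x\gtrsim\log n$, and the bound $\Pword_{n,k}\leq1$ is enough. This proves \eqref{eq:caseB}.
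\end{IEEEproof}

The proof also provides explicit expressions.

\begin{cor}
Let $W$ and $r$ be as in Theorem \ref{main}. Suppose that the rate $(k\log r)/n=R(\rho)$ stays in a compact subset of $(R(1),C)$. Then
\[
\Pinf_{n,k}\asymp
\begin{cases}
n^{-1/2}\,e^{-nE(\rho)}&\text{if $W$ is singular,}\\
n^{-(1+\rho)/2}\,e^{-nE(\rho)}&\text{otherwise,}
\end{cases}
\]
with constants that may depend on that subset. If $k=\lfloor nC/\log r\rfloor$, then $\Pinf_{n,k}\asymp(n\log n)^{-1/2}$.
\end{cor}

\begin{IEEEproof}
Let $\tilde\rho$ satisfy $R(\tilde\rho)=R(\rho)-\ell_n/n$. Since $dE/dR=-\rho$, we have $nE(\tilde\rho)=nE(\rho)+\rho\ell_n+o(1)$, and \eqref{eq:caseA} applies to $\tilde\rho$. For the last assertion, use \eqref{eq:caseB} with $x\asymp\log n$.
\end{IEEEproof}

\section{MDS codes}\label{s4}

In this section, messages and codewords are written over the same alphabet of size $q$, and each transmitted symbol is erased independently with probability $\epsilon\in(0,1)$. We put
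\[
\pi_m=\binom nm(1-\epsilon)^m\epsilon^{n-m},\qquad F_m=\pi_0+\dots+\pi_m.
\]
An information symbol is \emph{undetermined} if two messages compatible with the received word differ in it. In an $[n,k]$ MDS code, any $k$ coordinates are independent and determine the codeword. So, for a systematic encoder, the expected fraction of undetermined symbols is
\begin{equation}\label{eq:MDS}
P_{\mathrm{MDS}}=\sum_{m<k}\pi_m\Bigl(1-\frac mn\Bigr)\leq F_{k-1},
\end{equation}
and, when $q$ is a power of two, the iBER under optimal decoding is $P_{\mathrm{MDS}}/2$.

Let $0<R_1\leq R_2<R_3<1-\epsilon$. For $m+1\leq R_3n$, we have
\begin{equation}\label{eq:sigma}
\pi_{m+1}\geq\sigma\pi_m,\qquad F_{m+1}\geq\sigma F_m,\qquad\text{where }
\sigma=\frac{(1-R_3)(1-\epsilon)}{R_3\,\epsilon}>1.
\end{equation}
From now on, constants may depend on $R_1$, $R_2$, $R_3$ and $\epsilon$, but not on $q$.

Let us fix an arbitrary encoder $f$, with $X=f(S)$. For a uniformly random set $A$ of $m$ received positions, let $U$ be the set of indices of the undetermined symbols, and let
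\[
u_m=\Ex|U|/k,\qquad H_m=H(S\mid A,X_A)/\log q.
\]
Then $k-m\leq H_m\leq ku_m$, and $u_m$ is non-increasing. The count \eqref{eq:few} is too coarse when $q$ is large. We replace it by a greedy selection of a few positions, in the style of Kleitman and Winston \cite{KW}.

\begin{lem}\label{greedy}
If $k\leq n$ and $R_1n/2\leq m\leq R_3n$, then $H_m-H_{m+1}\lesssim u_m^{1/5}$.
\end{lem}

\begin{IEEEproof}
We may assume that $u_m>0$, and we put $\gamma=u_m^{1/5}$. For a set $J$ of positions, let $\Omega_J$ be the set of messages $s$ that agree with $S$ outside $U$ and satisfy $f(s)_J=X_J$. We say that a position $i$ is \emph{surprising} for $J$ if $|\Omega_{J\cup\{i\}}|\leq q^{-\gamma}|\Omega_J|$.

Starting from $J=\emptyset$, we repeatedly add to $J$ the first surprising position of $A$, until there is none. Since $|\Omega_\emptyset|=q^{|U|}$ and $S\in\Omega_J$, the final set satisfies $|J|\leq|U|/\gamma$. Both $J$ and $\Omega_J$ are functions of $(A,X_A)$.

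Let $G$ be the set of all positions that are surprising for the final $J$. It is a function of $(S,U,J)$, and it is disjoint from $A$. As $A$ is independent of $S$, a given value of $(U,J)$ has probability at most $(1-|G|/n)^m$, conditionally on $S$. Therefore
\[
\frac mn\,\Ex|G|\leq H(U,J\mid S)\leq2k\sqrt{u_m}+2n\sqrt{u_m/\gamma},
\]
where we have bounded the entropy of each indicator by Lemma \ref{Fano}. Hence a uniformly random position $i\notin A$ belongs to $G$ with probability $\beta\lesssim\sqrt{u_m/\gamma}=\gamma^2$.

If $i\notin G$, then $X_i$ is one of the values taken by $f(s)_i$ on more than a fraction $q^{-\gamma}$ of $\Omega_J$. There are fewer than $q^\gamma$ such values, and they are known from $(A,X_A,i)$. Thus, with $h$ denoting the binary entropy,
\[
H_m-H_{m+1}=\frac{H(X_i\mid A,X_A,i)}{\log q}
\leq\gamma+\beta+\frac{h(\beta)}{\log2}\lesssim\gamma.
\]
\end{IEEEproof}

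\begin{thm}\label{MDSlower}
Let $0<R_1\leq R_2<1-\epsilon$. There are $c>0$ and $n_0$, independent of $q$, with the following property. If $n\geq n_0$ and $R_1n\leq k\leq R_2n$, then every encoder of $k$ symbols into $n$ symbols leaves undetermined an expected fraction of at least $cP_{\mathrm{MDS}}$ of the information symbols.
\end{thm}

\begin{IEEEproof}
Write this expected fraction as $\sum_m\pi_mu_m=\eta F_{k-1}$. Since $u_m$ is non-increasing, it is at least $u_mF_m$ for each $m$. Let $\tau=\lfloor(R_3-R_2)n\rfloor$. By \eqref{eq:sigma}, $u_{k-1+t}\leq\eta\sigma^{-t}$ for $0\leq t\leq\tau$. By Lemma \ref{greedy},
\[
1\leq H_{k-1}\lesssim k\eta\sigma^{-\tau}+\sum_{t<\tau}(\eta\sigma^{-t})^{1/5}
\lesssim\eta+\eta^{1/5}.
\]
So $\eta\gtrsim1$, and \eqref{eq:MDS} finishes the proof.
\end{IEEEproof}

\begin{rem}
If the encoder is linear over a subfield, an undetermined symbol is uniformly distributed on a coset of a non-zero subspace. Any decoder then misses it with probability at least $1/2$. So, for such encoders, Theorem \ref{MDSlower} also bounds the information--symbol error rate.
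\end{rem}

We finally show that, for bits, systematic MDS codes can be improved. Each symbol is now a packet of elements of a field $\mathbb K=\mathbb F_{2^a}$, which we call entries. One layer of the code carries slightly more information than $k$ packets can hold, and loses little of it when exactly $k$ packets arrive. The space thus saved lets a second layer survive one more erasure. Layers with different thresholds come from priority encoding \cite{PET}. The first layer combines overlapping descriptions, as in \cite{PPR}, with a precode, as in \cite{Raptor}.

Let $2\leq k<n$ and $1\leq w\leq n-k$, and put
\[
d_m=\binom{n-m}w,\qquad g=d_k-d_{k+1}=\frac{w\,d_k}{n-k},\qquad
N=\left\lceil\frac{n^2}{k(n-k)}\left(\binom{n-1}{w-1}+1\right)\right\rceil.
\]

\begin{lem}\label{layer}
For large $a$, there is a $\mathbb K$-linear encoder of $kN+g$ information entries into $n$ packets of $N$ entries with the following properties.
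\begin{enumerate}
\item Each information entry appears uncoded in some packet.
\item Any $k$ packets determine all but at most $d_k$ of the information entries.
\item Any $k+1$ packets determine all of them.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Observe that $g\leq d_0\leq kN$. We split the information into a vector $\mathbf t=(t_J)$, indexed by the $d_0$ sets $J$ of $w$ positions, and a vector $\mathbf o$ with $kN+g-d_0\leq kN$ entries. Let $\mathbf z$ be the image of $\mathbf t$ under a $d_{k+1}\times d_0$ Vandermonde matrix with distinct nodes. The vector $\mathbf v=(\mathbf o,\mathbf z)$ has $kN-(d_0-d_k)$ entries. Packet $i$ consists of the following entries.
\begin{itemize}
\item At most $\lceil kN/n\rceil$ entries of $\mathbf o$, in such a way that each entry of $\mathbf o$ is placed in exactly one packet.
\item For each $J\ni i$, the entry $t_J+\phi_{i,J}(\mathbf v)$. Here $\phi_{i,J}$ is a linear form, which is zero if $i=\min J$.
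\item Further linear forms in $\mathbf v$, until there are $N$ entries.
\end{itemize}
The choice of $N$ ensures that $\lceil kN/n\rceil+\binom{n-1}{w-1}\leq N$, so there is enough room. The first property is clear. We regard the coefficients of all unspecified forms as independent indeterminates.

Let $A$ be a set of $k$ positions. Exactly $d_0-d_k$ sets $J$ meet $A$. For each of them, we subtract the entry indexed by $(\min(A\cap J),J)$ from the other received entries that contain $t_J$, and we set it aside. This leaves $kN-(d_0-d_k)$ linear forms in $\mathbf v$, which make up a square system. Some of its rows are distinct coordinates of $\mathbf o$. Each of the other rows contains an indeterminate form that occurs in no other row. Hence its determinant is a non-zero polynomial. For large $a$, we can choose the coefficients so that the determinants of all sets $A$ are non-zero.

Then any $k$ packets determine $\mathbf v$, and hence $\mathbf o$ and every $t_J$ such that $J$ meets a received position. This leaves $d_k$ entries. With $k+1$ packets, only $d_{k+1}$ entries are left, and they are recovered from $\mathbf z$.
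\end{IEEEproof}

\begin{thm}\label{MDSbeat}
Let $2\leq k<n$, and suppose that
\[
\frac\epsilon{1-\epsilon}>\frac n{k(k-1)}.
\]
Then, for some $q=2^b\geq n$, there is an $\mathbb F_2$-linear encoder of $k$ symbols into $n$ symbols whose iBER on the $q$-ary erasure channel is strictly smaller than that of a systematic $[n,k]$ MDS code. Moreover, if $0<R_1\leq k/n\leq R_2<1-\epsilon$ and $n$ is large, then $q$ and the encoder can be chosen so that the ratio of the two iBERs is at most $1-c$, where $c>0$ depends only on $R_1$, $R_2$ and $\epsilon$.
\end{thm}

\begin{IEEEproof}
We take $|\mathbb K|\geq n$, and we append to the code of Lemma \ref{layer} $g$ codewords of a systematic $[n,k-1]$ Reed--Solomon code over $\mathbb K$. Each packet now has $N+g$ entries. There are $kN+g+g(k-1)=k(N+g)$ information entries, as required for $q=|\mathbb K|^{N+g}$. The bits of an entry that is not recovered are guessed, with error probability $1/2$.

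Let $m$ packets be received. Every information entry appears uncoded, so the expected fraction of lost entries is at most $1-m/n$, which is the value for the MDS code when $m<k$. If $m=k-1$, the $g(k-1)$ entries of the second layer are all recovered. If $m=k$, at most $d_k$ entries are lost, and none is lost if $m>k$. Hence the iBER is smaller than $P_{\mathrm{MDS}}/2$ by at least
\begin{equation}\label{eq:gain}
\begin{split}
&\frac1{2k(N+g)}\left(\pi_{k-1}\,g(k-1)\frac{n-k+1}n-\pi_kd_k\right)\\
&\qquad=\frac{g\,(n-k+1)\,\pi_{k-1}}{2k(N+g)}
\left(\frac{k-1}n-\frac{(n-k)(1-\epsilon)}{wk\epsilon}\right).
\end{split}
\end{equation}
For $w=n-k$, this is positive under the stated hypothesis.

For the last assertion, we take for $w$ a constant so large that the last factor of \eqref{eq:gain} is at least $R_1/2$ for large $n$. Then $g\asymp N\asymp n^{w-1}$. By \eqref{eq:sigma} and \eqref{eq:MDS}, we have $\pi_{k-1}\geq(1-1/\sigma)P_{\mathrm{MDS}}$. So the quantity in \eqref{eq:gain} is $\gtrsim P_{\mathrm{MDS}}$.
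\end{IEEEproof}

\begin{rem}
Theorem \ref{MDSlower} counts whole symbols, whereas Theorem \ref{MDSbeat} counts bits. We do not know whether the gain in the iBER remains bounded when $q$ may grow arbitrarily with $n$.
\end{rem}

\appendices
\section{Some probabilistic inequalities}

We state here the standard facts used above. The constants in the first two lemmata depend only on the bounds in their hypotheses.

\begin{lem}\label{BE}
Let $D$ be a sum of at most $n$ independent, uniformly bounded random variables, with $\Var D\asymp n$. Every interval of length $w\geq1$ has probability $\lesssim w/\sqrt n$. If $\Ex D=0$, there is a constant $B\geq3$ such that $\Pr(|D|\leq Bw)\geq w/\sqrt n$ for $1\leq w\leq\sqrt n/B$.
\end{lem}

\begin{IEEEproof}
By the Berry--Esseen theorem \cite[Ch.~XVI]{Feller}, the probability of an interval differs from its Gaussian value by $O(n^{-1/2})$. This gives the first assertion. It also gives $\Pr(|D|\leq Bw)\geq(cBw-O(1))/\sqrt n$ whenever $Bw\leq\sqrt n$, so it suffices to take $B$ large.
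\end{IEEEproof}

\begin{lem}[Bernstein's inequality]\label{Bern}
If $\xi$ is a sum of independent, uniformly bounded random variables and $\Var\xi\lesssim v$, then $\Pr(|\xi-\Ex\xi|\geq w)\leq2e^{-cw^2/(v+w)}$ for every $w>0$.
\end{lem}

\begin{IEEEproof}
See \cite[Ch.~2]{BLM}.
\end{IEEEproof}

\begin{lem}[Fano's inequality]\label{Fano}
The binary entropy satisfies $h(x)\leq x\log(e/x)\leq2\sqrt x$. If $\zeta$ and $\zeta'$ take values in a set of size $a$ and differ with probability $x$, then
\[
H(\zeta\mid\zeta')\leq x\log(ea/x)\leq(2+\log a)\sqrt x.
\]
The middle expression is increasing, concave and subadditive on $[0,1]$.
\end{lem}

\begin{IEEEproof}
Fano's inequality \cite[Ch.~4]{Gallager} gives the bound $h(x)+x\log a$. The rest is elementary.
\end{IEEEproof}

\section{Proof of Proposition \ref{random}}\label{pf:random}

\begin{IEEEproof}
We draw $2M$ independent uniform words and decode by maximizing $D(\cdot,Y)$, counting ties as errors. We bound the mean error probability of this code by the union bound, as in \cite{PPV}.

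Given $y$, the uniform law of a competing word $\bar X$, multiplied by $e^{D(\bar X,y)+nR(\rho)}$, is a product probability law. Denoting its expectation by $\tilde\Ex$, we have
\begin{equation}\label{eq:pair}
\Pr\bigl(D(\bar X,y)\geq t\bigr)
=e^{-nR(\rho)}\,\tilde\Ex\bigl[e^{-D(\bar X,y)}\mathbf 1_{\{D(\bar X,y)\geq t\}}\bigr]
\leq e^{-nR(\rho)-t}.
\end{equation}
If $W$ is singular, we call every $y$ good. Otherwise, some column has two different non-zero entries, and we call $y$ good if the corresponding output occurs at least $cn$ times in it. For small $c$, the words that are not good have $Q^n$-probability at most $e^{-cn}$. For a good $y$ in this second case, $D(\bar X,y)$ has variance $\asymp n$ under the product law. Applying Lemma \ref{BE} to the unit intervals above $t$, we improve \eqref{eq:pair} by a factor $O(n^{-1/2})$.

Write $D=D(X,Y)$ for the transmitted word. The conditional error probability is therefore $\lesssim\min(1,e^{-D})$ if $Y$ is good. In any case, it is $\lesssim\min(1,\sqrt n\,e^{-D})\leq\sqrt n\,e^{-\rho D}$. By \eqref{eq:WV}, the mean error probability is
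\[
\lesssim e^{-nE(\rho)}\Bigl(\Ex_V\bigl[e^{\rho D}\min(1,e^{-D})\bigr]+\sqrt n\,e^{-cn}\Bigr).
\]
Splitting into unit intervals and using Lemma \ref{BE} again, the expectation is
\[
\lesssim\frac1{\sqrt n}\Bigl(\frac1\rho+\frac1{1-\rho}\Bigr)\lesssim\frac1{\rho\sqrt n}.
\]
Hence some code with $2M$ words has mean error probability $\lesssim\Pi(\rho)$. We keep its $M$ best words, whose error probabilities are at most twice the mean.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{LNG} F.~J. Lobillo, G.~Navarro, and J.~G\'omez-Torrecillas, ``Information-bit error rate and false positives in an MDS code,'' arXiv:1207.2734, 2012.

\bibitem{Desset} C.~Desset, B.~Macq, and L.~Vandendorpe, ``Computing the word-, symbol-, and bit-error rates for block error-correcting codes,'' \emph{IEEE Trans. Commun.}, vol.~52, 2004.

\bibitem{Khamy} M.~El-Khamy and R.~J. McEliece, ``The partition weight enumerator of MDS codes and its applications,'' arXiv:cs/0505054, 2005.

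\bibitem{Fossorier} M.~P.~C. Fossorier, S.~Lin, and D.~Rhee, ``Bit-error probability for maximum-likelihood decoding of linear block codes and related soft-decision decoding methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{Elias} P.~Elias, ``Coding for two noisy channels,'' in \emph{Information Theory, Third London Symposium}, 1955.

\bibitem{Dobrushin} R.~L. Dobrushin, ``Asymptotic estimates of the probability of error for transmission of messages over a discrete memoryless communication channel with a symmetric transition probability matrix,'' \emph{Theory Probab. Appl.}, vol.~7, 1962.

\bibitem{AW} Y.~Altu\u{g} and A.~B. Wagner, ``On exact asymptotics of the error probability in channel coding: symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{KV} V.~Kostina and S.~Verd\'u, ``Lossy joint source-channel coding in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

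\bibitem{KOP} Y.~Kochman, O.~Ordentlich, and Y.~Polyanskiy, ``A lower bound on the expected distortion of joint source-channel coding,'' arXiv:1902.07979, 2019.

\bibitem{RP} H.~Roozbehani and Y.~Polyanskiy, ``Low density majority codes and the problem of graceful degradation,'' arXiv:1911.12263, 2019.

\bibitem{AKB} A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{Fashandi} S.~Fashandi, S.~Oveis Gharan, and A.~K. Khandani, ``Optimal coding for the erasure channel with arbitrary alphabet size,'' arXiv:0805.4440, 2008.

\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{Nakiboglu} B.~Nakibo\u{g}lu, ``A simple derivation of the refined sphere packing bound under certain symmetry hypotheses,'' \emph{Turkish J. Math.}, vol.~44, 2020.

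\bibitem{Scarlett} J.~Scarlett, A.~Martinez, and A.~Guill\'en i F\`abregas, ``Mismatched decoding: error exponents, second-order rates and saddlepoint approximations,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{KW} D.~J. Kleitman and K.~J. Winston, ``On the number of graphs without 4-cycles,'' \emph{Discrete Math.}, vol.~41, 1982.

\bibitem{PET} A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, and M.~Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{PPR} S.~S. Pradhan, R.~Puri, and K.~Ramchandran, ``$n$-channel symmetric multiple descriptions, part I: $(n,k)$ source-channel erasure codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{Raptor} A.~Shokrollahi, ``Raptor codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.

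\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\end{thebibliography}

\end{document}
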